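\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title[Arbitrary decision regions]{Risk-sensitive Semi-Markov Decision Problems with Arbitrary Decision Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal policies of discounted semi-Markov decision problems with general utilities depend on the state, the jump time and the accumulated cost. In a finite model, the regions of the time--cost domain where the various actions are optimal form a closed cover. We show that nothing more can be said. For every finite $r$ there are increasing $C^r$ utilities, convex as well as concave, for which every cover by $m$ closed sets is realized exactly, with $m+6$ states and finite action sets. No $C^\infty$ utility realizes all closed covers in finite models. On bounded time intervals, a Baire-generic $C^r$ utility ($r\ge2$) realizes every upper semicontinuous choice of actions from a compact metric space, with six states. We also characterise the decision regions of finite models with exponential utility.
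\end{abstract}

\maketitle

\section{Introduction}
This article asks what an optimal policy of a risk-sensitive semi-Markov decision problem can look like. The decision maker minimizes the expected utility of the total discounted cost. For convex and for concave utilities, Bhabak and Saha \cite{BS} proved that there is an optimal stationary policy once the state is augmented by the jump time $t$ and the accumulated cost $\lambda$. Their policy comes from a measurable selection theorem. With finitely many states and actions one might hope for much more, for instance that the $(t,\lambda)$-plane is cut into decision regions by a few regular switching curves. We show that no such improvement is possible. The decision regions are closed and cover the domain, and for a suitable fixed utility they can be any sets with these two properties.

The augmentation technique appears in \cite{BR} for discrete time and in \cite{HLG} for semi-Markov processes on a fixed horizon. The structural results that we know of point towards simple policies. Miller \cite{Mi} showed that finite, risk-neutral, continuous-time Markov models on a finite horizon have piecewise constant optimal policies; see also \cite{RS}. For finite discrete-time models with exponential utility, Jaquette \cite{J76} found that an optimal policy can be taken to be ultimately stationary, and a new proof with stability results was recently given in \cite{BPS}. The closest results in the opposite direction come from economics. Boldrin and Montrucchio \cite{BM} showed that any sufficiently smooth map is the optimal policy of some concave growth model, and Komiya \cite{Ko} proved an inverse of Berge's maximum theorem. There the objective is a function of both state and action, and is built from the desired policy. Here the utility is a function of one variable and is fixed in advance, the state space is finite, and all that we vary is how the next state depends on the sojourn time. It is not clear beforehand that such one-dimensional data can produce arbitrary planar sets. We know of no earlier result of this kind for risk-sensitive control.

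Our main result, Theorem \ref{main}, gives for each finite $r\geq2$ a dense set of $C^r$ utilities, each of which realizes every cover by $m$ closed sets in a finite model with $m+6$ states. On bounded time intervals a generic $C^r$ utility will do; six states then suffice, and the action set may be any compact metric space (Theorem \ref{generic}). Both theorems apply to the infinite horizon problem and to the problem stopped at the $N$th jump, $N\ge5$. Theorem \ref{smooth} shows that the smoothness in Theorem \ref{main} is best possible: for a $C^\infty$ utility and a finite model, the optimal actions settle down as $t\to\infty$ near a dense set of values of $\lambda$. For the exponential utility, independence of $\lambda$ and this settling down are the only further restrictions (Theorem \ref{expo}).

The construction uses discounting as a microscope. A decision at $(t,\lambda)$ sees the utility only on $[\lambda,\lambda+e^{-t}]$. We hide a catalogue of rectangles at very fine scales of the utility, build two states that detect them, and use long sojourns to move the wanted rectangles to the wanted times. The detector borrows two classical ideas: reading the regularity of a Weierstrass function from its wavelet coefficients (see \cite{HT}), and Prony's rank test for sums of exponentials. Section 2 sets up the model. Section 3 treats finitely differentiable utilities and Section 4 smooth ones.

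\section{The Control Model}
We use the model of \cite{BS} with finitely many states, in units for which the discount rate and the bound on the running cost both equal $1$. Its components are the following.
\begin{itemize}
\item $E$ is a finite state space, and $A(i)$ is a compact metric action set for each $i\in E$. The model is called \emph{finite} if every $A(i)$ is finite.
\item $Q(ds,j\vert i,a)$ is the joint law of the sojourn time $s>0$ and the next state $j$.
\item $C(i,a)\in[0,1]$ is the running cost.
\item $U\in C^1[0,1]$ is the utility. It is strictly increasing and either convex or concave. The total cost never exceeds $1$, so $U$ may be extended affinely to $[0,\infty)$.
\end{itemize}
All models below satisfy the next two conditions, which imply the assumptions of \cite{BS}. In a finite model both are automatic.

\begin{assumption}
For some $\delta,\epsilon>0$, every sojourn time exceeds $\delta$ with probability at least $\epsilon$.
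\end{assumption}
\begin{assumption}
For each $i$, either $A(i)$ is finite, or $C(i,\cdot)$ is constant and $Q(\cdot\vert i,a)$ is continuous in $a$ in total variation.
\end{assumption}

Let $T_n$ be the $n$th jump time, $C_n$ the discounted cost accumulated by then, and $C_\infty$ the total. The pair $(T_n,C_n)$ lies in
\[
\bS=\{(t,\lambda): t\ge0,\ 0\le\lambda\le1-e^{-t}\}.
\]
For $(t,\lambda)\in\bS$ put $V(t,i,\lambda)=\inf_\pi\E^\pi_i[U(\lambda+e^{-t}C_\infty)]$, the infimum being over history dependent policies, and let
\[
(Lv)(t,i,\lambda,a)=\sum_j\int v\big(t+s,j,\lambda+C(i,a)e^{-t}(1-e^{-s})\big)\,Q(ds,j\vert i,a).
\]
By Theorems 2 and 4 of \cite{BS}, $V=\min_a LV$, and a measurable minimizer exists and defines an optimal stationary policy.

\begin{definition}
The action $a$ is \emph{optimal} at $(t,i,\lambda)$ if $(LV)(t,i,\lambda,a)=V(t,i,\lambda)$. The set $R_a(i)$ of such $(t,\lambda)\in\bS$ is a \emph{decision region}.
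\end{definition}

Since $U$ is Lipschitz, $V$ is Lipschitz in $(e^{-t},\lambda)$. Hence the decision regions at a state are closed, and they cover $\bS$.

\begin{definition}
A utility is \emph{universal} if, for every $m$ and all closed sets $F_1,\dots,F_m$ with union $\bS$, there is a finite model with a state $o$ such that $A(o)=\{1,\dots,m\}$ and $R_a(o)=F_a$ for all $a$.
\end{definition}

The models that we construct share the following features. The process starts in state $1$, with cost rate $1$, moves to state $2$, with cost rate $0$, and then moves to the state $o$. Both sojourns are standard exponential and there is no choice of action. Thus $(T_2,C_2)$ has a positive density on the interior of $\bS$, so that every open part of $\bS$ matters. By the fifth jump the process has entered a cost-free absorbing state $\partial$, where sojourns are standard exponential, and no other state is visited twice. So $V$ is found by backward induction from $V(t,\partial,\lambda)=U(\lambda)$, and every optimal policy almost surely uses an optimal action at $o$. Also $C_N=C_\infty$ for $N\ge5$, so the problem stopped at the $N$th jump has the same solution.

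\section{Finitely Differentiable Utilities}
Fix an integer $r\ge2$ and put $p=r+\frac12$. Let $\mathcal U_r$ be the set of $U\in C^r[0,1]$ such that $U'>0$ and $U''$ has no zero. It is open in $C^r[0,1]$ and contains both convex and concave utilities.

\subsection{A Detector}
For a function $g$ write $g_{t,\lambda}(x)=g(\lambda+e^{-t}x)$, $0\le x\le1$. A \emph{sinusoid of frequency} $y>0$ is a function $\kappa\cos(\theta+yx)$ with amplitude $\kappa\ge0$. We use the Weierstrass function
\[
B(x)=\sum_{n\ge0}2^{-pn}\cos(2^nx),
\]
which belongs to $C^r(\R)$. For $w=(w_0,\dots,w_6)\in\R^7$, let $\sigma(w)$ be the smallest singular value of the Hankel matrix $H(w)=(w_{i+j})_{0\le i,j\le3}$. Vector norms are Euclidean, so $\|H(w)\|\le2|w|$.

\begin{lemma}\label{tests}
There is a linear map $W=(w,\tilde w):C[0,1]\to\R^7\times\R^q$, whose coordinates are integrals against real functions in $C_c^\infty(0,1)$ orthogonal to the polynomials of degree at most $r$, with the following properties.
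\begin{itemize}
\item[(a)] $W$ vanishes on sinusoids of frequency $1$, and $\tilde w$ also vanishes on those of frequencies $2$ and $3$.
\item[(b)] $\sigma(w(h))=0$ for every sinusoid $h$, and $w(h)\ne0$ if $h\ne0$ and its frequency is not $1$.
\item[(c)] $\sigma(w(h_2+h_3))>0$ if $h_2,h_3$ are nonzero sinusoids of frequencies $2$ and $3$.
\item[(d)] $|\tilde w(e^{pt}B_{t,\lambda}+h)|\ge2$ for all $(t,\lambda)\in\bS$ and all sinusoids $h$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $D=d/dx$ and $\hat\chi(\eta)=\int e^{i\eta x}\chi(x)dx$. Choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, $\int\chi=1$ and $\hat\chi$ free of real zeros. To find one, multiply a nonnegative bump function by $e^{cx}$ and normalize. This works for all but countably many $c$, because the transform of the bump is entire.

Put $\psi=D^{r+1}(D^2+1)\chi$ and $w_j(g)=\int g\,(-D)^j\psi$. Then $w_j(e^{i\eta x})=(i\eta)^j\hat\psi(\eta)$, and the real zeros of $\hat\psi$ are $0$ and $\pm1$. If $g=\sum_\eta c_\eta e^{i\eta x}$ has at most four terms, then
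\[
H(w(g))=\sum_\eta c_\eta\hat\psi(\eta)\,v_\eta v_\eta^{\top},\qquad v_\eta=\big(1,i\eta,(i\eta)^2,(i\eta)^3\big)^{\top}.
\]
The $v_\eta$ are linearly independent, so the rank is the number of $\eta$ with $c_\eta\hat\psi(\eta)\neq0$. This proves (b) and (c).

Let $\Pi(D)=D^{r+1}(D^2+1)(D^2+4)(D^2+9)$ and $\psi_\xi=\Pi(D)[\chi e^{-i\xi x}]$. For an integer $\Xi\ge4$, let $\tilde w(g)$ list the real and imaginary parts of $\int g\psi_\xi$ and $\int g\psi_\xi''$ for the integers $\xi\in[\Xi,4\Xi]$. Then (a) holds. We show that (d) holds when $\Xi$ is large.

Let $h$ have frequency $y$ and put $\phi=(\psi_\xi''+y^2\psi_\xi)/(1+y^2)$. Then $\int h\phi=0$, and $|\int g\phi|\le|\tilde w(g)|$ for every real $g$. Moreover
\begin{equation}\label{series}
\int e^{pt}B_{t,\lambda}\,\phi=\frac12\sum_\eta e^{i\theta_\eta}\,|\eta|^{-p}\,\frac{y^2-\eta^2}{1+y^2}\,\Pi(-i\eta)\,\hat\chi(\eta-\xi),
\end{equation}
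where $\eta$ runs over the numbers $\pm2^ne^{-t}$, $n\ge0$, and the $\theta_\eta$ are real. One of these numbers, say $\eta_0$, lies in $[\Xi,2\Xi)$. Put $\eta_*=2\eta_0$ if $y^2\le2\eta_0^2$, and $\eta_*=\eta_0$ otherwise. In both cases $|y^2-\eta_*^2|\ge(1+y^2)/4$.

Take for $\xi$ an integer nearest to $\eta_*$. Then $|\hat\chi(\eta_*-\xi)|\ge\cos\frac12$, so the term $\eta_*$ of \eqref{series} has modulus at least a constant times $\Xi^{13/2}$. Every other $\eta$ satisfies $|\eta-\eta_*|\ge\frac12\max(|\eta|,\eta_*)$, and hence $|\eta-\xi|\ge(1+|\eta|)/8$. Since $\hat\chi(u)=O(|u|^{-10})$, its term is $O(|\eta|^{1/2}(1+|\eta|)^{-2})$. These terms have a sum bounded independently of $t,\lambda,y$ and $\Xi$. This proves (d).
\end{proof}

Put $N_g(t,\lambda)=e^{pt}W(g_{t,\lambda})$. The vanishing moments give
\[
|W(g_{t,\lambda})|\le M\min\big(\|g\|_\infty,\ e^{-(r+1)t}\|g^{(r+1)}\|_\infty\big)
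\]
for a constant $M$. Consequently, if $\|g\|_\infty\le c\,\omega^{-p}$ and $\|g^{(r+1)}\|_\infty\le c\,\omega^{r+1-p}$, then
\begin{equation}\label{decay}
|N_g(t,\lambda)|\le Mc\,e^{-|t-\log\omega|/2}.
\end{equation}
Summing over the terms of $B$, we get a constant $M_0$ with $|N_B|\le M_0$ on $\bS$.

Let $\mathcal L$ be the set of functions on $\R^{7+q}$ of the form $\min_k\ell_k-\min_k\ell'_k$, with finitely many linear forms $\ell_k,\ell_k'$. These functions are Lipschitz and positively homogeneous. They form a vector lattice, because $\min(f-g,f'-g')=\min(f+g',f'+g)-(g+g')$.

\begin{lemma}\label{detector}
There are $\Phi\in\mathcal L$ and $\mu>0$ such that:
\begin{itemize}
\item[(a)] $\Phi(N_B(t,\lambda)+W(h)+u)<0$ for all $(t,\lambda)\in\bS$, all sinusoids $h$ and all $|u|\le1$;
\item[(b)] $\Phi(W(h))<0$ for every nonzero sinusoid $h$ whose frequency is not $1$;
\item[(c)] $\Phi(\mu W(h_2+h_3)+u)>0$ whenever $h_2,h_3$ have amplitude $1$ and frequencies $2,3$, and $|u|\le M_0+1$.
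\end{itemize}
\end{lemma}
\begin{proof}
Consider the closed cone $Z=\{(w,\tilde w):\sigma(w)\le2(M_0+1)|\tilde w|\}$. For the vector in (a), the Hankel matrix is within $2(M_0+1)$ of the singular matrix $H(w(h))$, and $|\tilde w|\ge1$ by Lemma \ref{tests}(d). So this vector lies in $Z\setminus\{0\}$. The vector in (b) lies there too, by Lemma \ref{tests}(b). The vectors $W(h_2+h_3)$ in (c) form a compact set $\mathcal M$, on which $\tilde w=0$ and $\sigma>0$. Hence $\mathcal M\cap Z=\emptyset$.

Functions in $\mathcal L$ take arbitrary values at any two points of the unit sphere; for antipodal points, use a linear form and its modulus. By the lattice form of the Stone--Weierstrass theorem, they are dense in the continuous functions on the sphere. So some $\Phi\in\mathcal L$ is negative on $Z\setminus\{0\}$ and positive on $\mathcal M$. This gives (a) and (b), and (c) follows for large $\mu$.
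\end{proof}

\subsection{The Utility Function}
Consider triples $(I,K,J)$ of bounded intervals with rational endpoints, where $I,J$ are open and $K\subset J$ is compact. List them as $(I_n,K_n,J_n)$, $n\ge1$, so that $I_n\subset[-n,n]$ and each triple occurs for infinitely many even and infinitely many odd $n$. Put
\[
S_U(t,\lambda)=\Phi(W(U_{t,\lambda})),\qquad(t,\lambda)\in\bS.
\]
This continuous function has the sign of $\Phi(N_U)$.

\begin{proposition}\label{catalogue}
For every $U$ in a dense subset of $C^r[0,1]$ there are numbers $t_0\ge0$ and $t_n>2t_{n-1}+2n+2$, $n\geq1$, such that on $\bS$:
\begin{itemize}
\item[(a)] $S_U(t_n,\lambda)>0$ for $n\geq1$ and $\lambda\in K_n$;
\item[(b)] $S_U(t,\lambda)<0$ for $t\ge t_0$, unless $|t-t_n|<1/n$ and $\lambda\in J_n$ for some $n\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
Given a polynomial $U_0$, we construct $U=U_0+B+\sum_{n\ge1}G_n$ with $\|G_n\|_{C^r}\le2^{-n}$. This is enough. Indeed, (a) and (b) survive multiplication of $U$ by $\varepsilon>0$, and $\varepsilon U$ is within $\varepsilon(\|B\|_{C^r}+1)$ of the arbitrary polynomial $\varepsilon U_0$.

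By \eqref{decay} with $\omega=1$, choose $t_0$ so that $|N_{U_0}|\le\frac14$ for $t\ge t_0$. Choose $\varphi_n\in C_c^\infty(J_n)$ with $0\le\varphi_n\le1$ and $\varphi_n=1$ near $K_n$. With $\omega_n=e^{t_n}$, let $G_n=G_n^{\rm c}+G_n^{\rm m}$, where the \emph{carrier} and the \emph{marker} are
\[
G_n^{\rm c}(x)=\kappa_n\omega_n^{-p}\cos\omega_nx,\qquad
G_n^{\rm m}(x)=\mu\,\omega_n^{-p}\varphi_n(x)(\cos2\omega_nx+\cos3\omega_nx).
\]
The carrier will drown the marker except at the one scale at which $W$ is blind to it. Write $\tau=t-t_n$. We now choose the constants.

Once $\omega_n$ is large, \eqref{decay} applies to the marker with $c=3^{r+2}\mu$. So $|N_{G_n^{\rm m}}|\le M_1e^{-|\tau|/2}$, with $M_1$ independent of $n$. Fix $\Lambda\ge1$ with $M_1e^{-\Lambda/2}\le\frac12$. Next,
\[
N_{G_n^{\rm c}}(t,\lambda)=\kappa_ne^{p\tau}\,W\big(\cos(\omega_n\lambda+e^{-\tau}x)\big).
\]
By Lemma \ref{detector}(b) and compactness in $\tau$ and the phase, we can choose $\kappa_n$, independently of $\omega_n$, so that
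\begin{equation}\label{drown}
\Phi(N_{G_n^{\rm c}}+u)<0\quad\text{if }1/n\le|\tau|\le\Lambda\text{ and }|u|\le M_0+M_1+1.
\end{equation}
By \eqref{decay} there is then $\Lambda_n\ge\Lambda$, independent of the large number $\omega_n$, such that $|N_{G_n}|\le2^{-n-2}$ for $|\tau|\ge\Lambda_n$. Finally, choose the $t_n$ one after another, so large that the bound on the marker holds and:
\begin{itemize}
\item $t_n>2t_{n-1}+2n+2$ and $\|G_n\|_{C^r}\le2^{-n}$;
\item the intervals $[t_n-\Lambda_n,t_n+\Lambda_n]$ are disjoint and lie to the right of $t_0$;
\item on $[\lambda,\lambda+e^{\Lambda}/\omega_n]$ we have $\varphi_n=1$ if $\lambda\in K_n$, and $\varphi_n=0$ if $\lambda\notin J_n$.
\end{itemize}
The bound on $\|G_n\|_{C^r}$ can be met because $p>r$.

Let $t\ge t_0$. If $t$ lies in none of the intervals, then $|N_U-N_B|\le\frac12$, and $S_U<0$ by Lemma \ref{detector}(a) with $h=0$. If $t$ lies in the $n$th interval, then
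\[
N_U=N_B+N_{G_n^{\rm c}}+N_{G_n^{\rm m}}+u,\qquad|u|\le\tfrac12 .
\]
If $|\tau|\ge\Lambda$, the marker term has norm at most $\frac12$. If $|\tau|\le\Lambda$ and $\lambda\notin J_n$, it is zero. In both cases $S_U<0$ by Lemma \ref{detector}(a). If $1/n\le|\tau|\le\Lambda$, then $S_U<0$ by \eqref{drown}. This proves (b). If $\tau=0$ and $\lambda\in K_n$, the carrier term vanishes by Lemma \ref{tests}(a), and the marker term is $\mu W(h_2+h_3)$ with unit amplitudes. So $S_U>0$ by Lemma \ref{detector}(c).
\end{proof}

\subsection{The Decision Regions}
We first turn the detector into two states $b_0,b_1$. Since $\Phi^+=\max(\Phi,0)$ belongs to $\mathcal L$, there are finite sets $\Psi_0,\Psi_1\subset C_c^\infty(0,1)$ of real functions with integral zero such that
\[
\Phi^+(W(g))=\min_{\psi\in\Psi_1}\int g\psi-\min_{\psi\in\Psi_0}\int g\psi .
\]
Fix $\varepsilon>0$ with $1+\varepsilon\psi>0$ for all these $\psi$. For $k=0,1$, the state $b_k$ has cost rate $1$ and action set $\Psi_k$. Under the action $\psi$, the sojourn time $s$ is such that $1-e^{-s}$ has density $1+\varepsilon\psi$ on $(0,1)$, and the next state is $\partial$. Then
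\[
V(t,b_k,\lambda)=\int_0^1U_{t,\lambda}+\varepsilon\min_{\psi\in\Psi_k}\int U_{t,\lambda}\,\psi,
\]
so that
\[
P(t,\lambda):=V(t,b_1,\lambda)-V(t,b_0,\lambda)=\varepsilon S_U^+(t,\lambda)\ge0 .
\]
These two states depend only on $r$.

For a measurable $\beta:(0,\infty)\to[0,1]$, the \emph{waiting action} $\beta$ has cost rate $0$ and a standard exponential sojourn time $s$. It leads to $b_1$ with probability $\beta(s)$ and to $b_0$ otherwise. For this action $LV$ equals
\begin{equation}\label{wait}
V^0(t,\lambda)+\int_0^\infty e^{-s}\beta(s)P(t+s,\lambda)\,ds,
\end{equation}
where $V^0(t,\lambda)=\int_0^\infty e^{-s}V(t+s,b_0,\lambda)ds$ does not depend on $\beta$.

A waiting action that moves one rectangle of the catalogue to the right place also moves all the later ones, to wrong places. We remove these copies by moving each wanted rectangle twice, along different routes, and taking a minimum.

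\begin{theorem}\label{main}
For every integer $r\ge2$, the universal utilities are dense in $\mathcal U_r$. For each utility in a dense subset of $\mathcal U_r$, every cover of $\bS$ by $m$ closed sets is realized by a finite model with $m+6$ states.
\end{theorem}
\begin{proof}
Let $U\in\mathcal U_r$ be as in Proposition \ref{catalogue}, and let $F_1,\dots,F_m$ be a closed cover. The states are $1,2,o,d_1,\dots,d_m,b_0,b_1,\partial$. At $o$ the cost rate is $0$, and the action $a$ leads to $d_a$ after exactly one unit of time. At $d_a$ there are two waiting actions, the indicators of open sets $O_a^{0}$ and $O_a^{1}$. By \eqref{wait},
\[
(LV)(t,o,\lambda,a)=V^0(t+1,\lambda)+D_a(t,\lambda),
\]
where
\[
D_a(t,\lambda)=\min_{k=0,1}\int_{O_a^k}e^{-s}P(t+1+s,\lambda)\,ds\ge0 .
\]
We choose the open sets so that $D_a$ vanishes exactly on $F_a$. Since the $F_a$ cover $\bS$, it follows that $\min_aD_a=0$ and $R_a(o)=F_a$.

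Fix $a$. Let $I_n^+$ be the $1/n$-neighbourhood of $I_n$, and call $n$ \emph{admissible} if $I_n^+\times J_n$ does not meet $F_a$. Let $O_a^k$ be the union of the intervals $t_n-1-I_n\subset(0,\infty)$ over the admissible $n\equiv k\pmod2$.

Suppose $(t,\lambda)\in\bS\setminus F_a$. Since $F_a$ is closed, $(t,\lambda)\in I_n\times K_n$ for some admissible $n$ of each parity. For such $n$, the point $s=t_n-1-t$ lies in the corresponding open set, and $P(t+1+s,\lambda)=P(t_n,\lambda)>0$. By continuity $D_a(t,\lambda)>0$.

Now suppose $(t,\lambda)\in F_a$ and $D_a(t,\lambda)>0$. There are an admissible even $n$ and $v\in I_n$ with $P(t+t_n-v,\lambda)>0$. We have $t+t_n-v\ge t_n-n>t_{n-1}+1$. So Proposition \ref{catalogue}(b) gives $l\ge n$ with
\[
|t+t_n-v-t_l|<1/l,\qquad\lambda\in J_l .
\]
If $l=n$, then $(t,\lambda)\in I_n^+\times J_n$, contrary to admissibility. Hence $l>n$ and $|t-(t_l-t_n)|\le n+1$. In the same way there are an odd $n'$ and $l'>n'$ with $|t-(t_{l'}-t_{n'})|\le n'+1$. Therefore
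\begin{equation}\label{sidon}
|(t_l-t_n)-(t_{l'}-t_{n'})|\le n+n'+2 .
\end{equation}
If $l=l'$, put $j=\max(n,n')$. As $n\ne n'$, the left side is at least $t_j-t_{j-1}>2j+2$. If $l\ne l'$, put $j=\max(l,l')$. The left side is then at least $t_j-2t_{j-1}>2j+2$. Either way \eqref{sidon} fails. So $D_a=0$ on $F_a$.
\end{proof}

Taking $F_1=\bS\setminus G_2$ and $F_2=\bS\setminus G_1$ gives the following.

\begin{corollary}
Let $U$ belong to the dense subset in Theorem \ref{main}, and let $G_1,G_2$ be disjoint relatively open subsets of $\bS$. There is a finite model with eight states in which every optimal policy, at the second jump, almost surely chooses the action $a$ on the event $\{(T_2,C_2)\in G_a\}$, $a=1,2$.
\end{corollary}

For example, the switching curve can be any Jordan curve in the interior of $\bS$, including one of positive area.

On a bounded time interval the misplaced copies fall out of sight, and the special construction of $U$ can be dispensed with. Put $\bS_{\bar t}=\bS\cap\{t\le\bar t\}$.

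\begin{theorem}\label{generic}
Every $U$ in a dense $G_\delta$ subset of $\mathcal U_r$ has the following property. Let $\bar t<\infty$, let $A$ be a compact metric space, and let $F\subset\bS_{\bar t}\times A$ be closed, with a nonempty section over each point of $\bS_{\bar t}$. Then there is a model with six states, satisfying Assumptions 1 and 2, in which $A(o)=A$, all other action sets are finite, and for $(t,\lambda)\in\bS_{\bar t}$,
\[
a\text{ is optimal at }(t,o,\lambda)\iff(t,\lambda,a)\in F .
\]
In particular, every continuous map $\bS_{\bar t}\to A$ is the unique optimal decision rule at $o$ on $\bS_{\bar t}$ in such a model.
\end{theorem}
\begin{proof}
For rational intervals $K\subset J$ as above and an integer $k\ge1$, let $\mathcal O(K,J,k)$ be the set of $U\in\mathcal U_r$ for which there is $t_*\ge k$ such that, on $\bS$,
\begin{itemize}
\item $S_U(t_*,\lambda)>0$ for $\lambda\in K$;
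\item $S_U(t,\lambda)<0$ for $|t-t_*|\le k$, unless $|t-t_*|<1/k$ and $\lambda\in J$.
\end{itemize}
These are strict inequalities on compact sets, so $\mathcal O(K,J,k)$ is open. It contains every utility in $\mathcal U_r$ given by Proposition \ref{catalogue}: take $t_*=t_n$ with $n\ge k$ and $(K_n,J_n)=(K,J)$. So the intersection of these sets is a dense $G_\delta$. Let $U$ belong to it.

Each point of $(\bS_{\bar t}\times A)\setminus F$ lies in a set $I\times\operatorname{int}K\times A'$ as follows. The interval $I\subset(-1,\bar t+1)$ is open, $A'\subset A$ is open, and for some $J\supset K$ and $k>\bar t+1$ the set $I^+\times J\times A'$ misses $F$, where $I^+$ is the $1/k$-neighbourhood of $I$. Take $t_*$ for $(K,J,k)$ and put $O=t_*-I\subset(0,\infty)$. For $0\le t\le\bar t$ and $s\in O$ we have $|t+s-t_*|\le k$. Hence, on $\bS_{\bar t}$, the function $\int_Oe^{-s}P(t+s,\lambda)ds$ is positive on $I\times K$ and zero outside $I^+\times J$.

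Countably many of the sets $I\times\operatorname{int}K\times A'$ cover the complement of $F$. Let $O_n,A_n'$, $n\geq1$, be the associated sets, and choose continuous $\rho_n:A\to[0,1]$ with $\{\rho_n>0\}=A_n'$. Use the states $1,2,o,b_0,b_1,\partial$, and let the action $a$ at $o$ be the waiting action
\[
\beta_a=\sum_n2^{-n}\rho_n(a)1_{O_n}.
\]
The series converges uniformly, so Assumption 2 holds. On $\bS_{\bar t}\times A$, the integral in \eqref{wait} is nonnegative and vanishes exactly on $F$. Since the sections of $F$ are nonempty, they are the sets of minimizers.
\end{proof}

\section{Smooth Utilities}
\subsection{General Smooth Utility Function}
We now show that Theorem \ref{main} fails for $r=\infty$. The proof adapts Jaquette's lexicographic ordering of moments \cite{J73,J76}.

\begin{theorem}\label{smooth}
Let $U\in C^\infty[0,1]$ be a utility and consider any finite model. For every $\lambda_0$ in a dense subset of $(0,1)$ there is $\eta>0$ such that, at each state, the set of optimal actions is constant on
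\[
\Delta=\{(t,\lambda):\lambda\ge\lambda_0-\eta,\ \lambda+e^{-t}\le\lambda_0+\eta\}.
\]
In particular, no $C^\infty$ utility realizes the cover $\{\sin t\ge0\}$, $\{\sin t\le0\}$ in a finite model, and so none is universal.
\end{theorem}
\begin{proof}
The boundary of each closed set $\{U^{(k)}=0\}$, $k\geq1$, is nowhere dense. By Baire's theorem, a dense set of points $\lambda_0$ avoids all these boundaries. Fix such a point and let $\nu_k$ be the sign of $U^{(k)}(\lambda_0)$. If $\nu_k=0$, then $U$ is a polynomial of degree less than $k$ near $\lambda_0$. So there is $k^*\in\{1,2,\dots,\infty\}$ such that $\nu_k\ne0$ exactly for $k\le k^*$.

Let $\E_{i,a}$ denote expectation over $(s,j)$ under $Q(\cdot\vert i,a)$, and let $\rho=\max_{i,a}\E_{i,a}[e^{-s}]<1$. Put $m_0=1$ and $A_0(i)=A(i)$. For finite $k$ with $1\le k\le k^*$, define $m_k$ recursively by
\begin{gather*}
M_k(i,a)=\sum_{l=0}^k\binom kl\E_{i,a}\big[(C(i,a)(1-e^{-s}))^{k-l}e^{-ls}m_l(j)\big],\\
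\nu_km_k(i)=\min_{a\in A_{k-1}(i)}\nu_kM_k(i,a).
\end{gather*}
This is a fixed point equation for a $\rho$-contraction, so it has a unique solution. Let $A_k(i)\subset A_{k-1}(i)$ be the set of minimizers. The intersection $A_*(i)$ of these finite sets is nonempty. Choose $f(i)\in A_*(i)$.

Let $Y_i$ be the total cost from $i$ under $f$, and $Y_{i,a}$ the total cost when $a$ is used once and $f$ afterwards. Conditioning on the first jump shows, by induction on $k$, that $\E Y_i^k$ solves the same contracting linear equation as $m_k(i)$. Hence $\E Y_i^k=m_k(i)$ and $\E Y_{i,a}^k=M_k(i,a)$ for $k\le k^*$. With $z=e^{-t}$ and $v(t,i,\lambda)=\E U(\lambda+zY_i)$, we have
\[
g_{i,a}:=(Lv)(t,i,\lambda,a)-v(t,i,\lambda)=\E U(\lambda+zY_{i,a})-\E U(\lambda+zY_i).
\]

If $a\in A_*(i)$, the moments of $Y_{i,a}$ and $Y_i$ agree up to order $k^*$. Then $g_{i,a}=0$ on $\Delta$ for small $\eta$. Indeed, for $k^*=\infty$ these bounded variables have the same law, and for $k^*<\infty$ the utility is a polynomial of degree $k^*$ near $\lambda_0$. If $a\in A_{k-1}(i)\setminus A_k(i)$, Taylor's formula gives
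\[
g_{i,a}=z^k\Big(\frac{U^{(k)}(\lambda)}{k!}\big(M_k(i,a)-m_k(i)\big)+O(z)\Big),
\]
which is positive on $\Delta$ for small $\eta$. Thus $v=\min_aLv$ on $\Delta$, and the set of minimizers is $A_*(i)$.

Along a trajectory, $\lambda$ does not decrease and $\lambda+e^{-t}$ does not increase, so $\Delta$ is invariant. The number $d=\max_i\sup_\Delta e^t|v-V|$ is at most $\|U'\|_\infty$. The optimality equations for $v$ and $V$ give $d\le\rho d$. So $v=V$ on $\Delta$, and the optimal actions there are exactly $A_*(i)$.
\end{proof}

\subsection{Exponential Utility Function}
For $U(x)=e^{\gamma x}/\gamma$ with $\gamma\ne0$, both $V$ and $LV$ depend on $\lambda$ only through a factor $e^{\gamma\lambda}$. As observed in \cite{BS}, optimal actions then do not depend on $\lambda$. We therefore set $\lambda=0$ and regard decision regions as sets of times.

\begin{theorem}\label{expo}
Let $U(x)=e^{\gamma x}/\gamma$, $\gamma\ne0$. Closed sets $F_1,\dots,F_m\subset[0,\infty)$ are the decision regions at a state of some finite model if and only if they cover $[0,\infty)$ and each of them is bounded or contains a half-line. Six states suffice.
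\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{smooth}. For sufficiency, choose $t_*>2$ such that each $F_a$ either lies in $[0,t_*-2]$ or contains $[t_*-2,\infty)$. Put $\kappa_a=1$ in the first case and $\kappa_a=0$ in the second.

Take nonzero, nonnegative functions $\zeta_0\in C_c^\infty(0,\frac12)$ and $\zeta_1\in C_c^\infty(\frac12,1)$. Let $\zeta=\zeta_1-c\zeta_0$ and $\psi=-\zeta'$. With $z=e^{-t}$,
\[
\Gamma(t):=\int_0^1U(zx)\psi(x)\,dx=ze^{\gamma z/2}\int_0^1e^{\gamma z(x-1/2)}\zeta(x)\,dx .
\]
Choose $c>0$ so that $\Gamma(t_*)=0$. The last integral has a nowhere vanishing derivative in $z$, since $(x-\frac12)\zeta(x)\ge0$. So $t_*$ is the only zero of $\Gamma$, and it is simple. Replacing $\psi$ by $-\psi$ if necessary, we may assume $\Gamma<0$ for $t<t_*$.

Build $b_0,b_1$ as in Section 3.3, now with $\Psi_0=\{0,\psi\}$ and $\Psi_1=\{0\}$. Then $P(t)=V(t,b_1,0)-V(t,b_0,0)=\varepsilon\max(-\Gamma(t),0)$. The function
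\[
R(t)=\int_0^\infty e^{-s}\big(V(t+s,b_1,0)-U(0)\big)\,ds
\]
is smooth and positive. Choose a smooth $g_a\ge0$ with zero set $F_a$ that equals $\kappa_aR$ on $[t_*-1,\infty)$. We claim that there is a continuous function $u_a$ on $[0,t_*]$ with
\begin{equation}\label{volterra}
\int_0^{t_*}u_a(s)P(t+s)\,ds=g_a(t)-\kappa_aR(t),\qquad t\ge0 .
\end{equation}
For $t\ge t_*$ both sides vanish. For $x=t_*-t\in[0,t_*]$ the equation reads $\int_0^xk(x-s)u_a(s)ds=y(x)$. Here $k(x)=-\varepsilon\Gamma(t_*-x)$ is smooth with $k(0)=0$ and $k'(0)\ne0$, and $y$ is smooth and vanishes near $0$. So the equation is equivalent to
\[
k'(0)u_a(x)+\int_0^xk''(x-s)u_a(s)\,ds=y''(x).
\]
This is a Volterra equation of the second kind, and it has a continuous solution. Extend $u_a$ by zero.

Use the states $1,2,o,b_0,b_1,\partial$. At $o$ let the cost rate be $0$ and the sojourn time $s$ standard exponential. Given $s$, the action $a$ leads to $b_1,b_0,\partial$ with respective probabilities
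\[
\tfrac13+\varepsilon'(e^su_a(s)+\kappa_a),\qquad\tfrac13-\varepsilon'e^su_a(s),\qquad\tfrac13-\varepsilon'\kappa_a,
\]
where $\varepsilon'>0$ is small. By \eqref{volterra}, $(LV)(t,o,0,a)$ equals $\varepsilon'g_a(t)$ plus a term independent of $a$. Since $\min_ag_a=0$, the decision regions are the sets $F_a$.
\end{proof}

\begin{remark}
We close with the scope of these results.
\begin{enumerate}
\item By Theorems \ref{main} and \ref{smooth}, the structure of the optimal policies of \cite{BS} is unstable in the utility. The exponential utility is not universal, but for each finite $r$ it is a $C^r$ limit of universal ones.
\item Our statements concern exact optimality. The differences between the values of competing actions in our models are very small, so there is no conflict with the approximation of $V$ by value iteration in \cite{BS}.
\item The obstruction in Theorem \ref{smooth} appears only as $t\to\infty$. We do not know whether a $C^\infty$ utility can realize every closed cover of $\bS_{\bar t}$ in finite models. Nor do we know whether a generic $C^r$ utility is universal on the whole of $\bS$.
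\end{enumerate}
\end{remark}

\end{document}
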